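\documentclass[journal,10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\newcommand{\bm}[1]{{\boldsymbol{#1}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Geometric Mean Driven Consensus on Strongly Connected Digraphs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mangesius, Xue and Hirche introduced three consensus protocols based on the geometric mean, called polynomial, entropic and scaling-invariant. They showed that positive initial states converge exponentially to consensus if the digraph is strongly connected and, for the polynomial protocol, balanced. Unless the nodes agree from the start, the limit lies strictly between the extreme initial values. Their proof rests on Moreau's theorem for linear time-varying consensus systems. We give a short, self-contained proof of the whole statement. A single computation shows that a weighted mean of the sorted states, of a kind used by Hendrickx and Tsitsiklis, rises at a speed at least proportional to the spread of the states. Exponential convergence with an explicit rate and the strict bounds on the limit both follow at once.
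\end{abstract}

\section{Introduction}
A non-linear averaging network is often analyzed by reading it, along each trajectory, as a linear time-varying consensus system and invoking the theorem of Moreau \cite{Moreau2004}. The work is then done inside that theorem, which is designed for networks that may be disconnected at every instant. On a fixed, strongly connected graph one may hope for a more direct argument.

Mangesius, Xue and Hirche \cite{MXH} take the linear route for three protocols driven by the geometric mean. Their main result \cite[Thm.~1]{MXH} assumes a positive initial state and a strongly connected digraph, which for the polynomial protocol must also be balanced. It asserts exponential convergence to a consensus value that, for a non-uniform initial state, lies strictly inside the initial range. The proof factorizes the vector fields through logarithmic means and deduces positivity from the stochasticity of linear consensus flows. It then quotes Moreau's theorem, in the form given in \cite{Sepulchre2011}, for convergence, and \cite{Moreau2005} for the location of the limit.

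The usual proofs of exponential consensus show that the spread $\max_ix_i-\min_ix_i$ shrinks over a time window. Moreau \cite{Moreau2004} proves a trapping estimate for a partition of the nodes and applies it repeatedly within each window. Ancona, Bentaibi and Rossi \cite{Ancona2025} construct barrier functions, estimate the effect of one branch, propagate the estimate along paths, and iterate over windows; see \cite{Cicolani2026} for another recent recursion of this type. Other approaches use compactness of the set of trajectories \cite{Bonnet2024} or the Hilbert metric \cite{Wu2025}, and non-linear cooperative networks are treated in \cite{Manfredi2016}. All these works allow time-varying topologies, which we do not consider.

The work closest to ours is that of Hendrickx and Tsitsiklis \cite{HT2013}. The idea of putting geometrically decreasing weights on the sorted states is theirs, and so is the summation over gaps used below \cite[Lemma~2 of the extended version]{HT2013}. For cut-balanced systems they show that $n$ such partial sums are monotone, infer that each state converges, and obtain agreement from a further integrability argument. Their theorem gives neither a rate nor strict bounds on the limit. Discrete-time variants, including the device of letting the weights decay faster than monotonicity requires, appear in \cite{Bolouki2015}; see also \cite{Touri2014}.

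Our observation is that on a strongly connected graph the surplus gained from faster decay controls the whole spread. One sum then suffices, and its distance to the largest state is a strict Lyapunov function. Under the hypotheses of \cite[Thm.~1]{MXH} we thereby (i) prove that theorem from one differential inequality, without time windows, induction along paths or any result from consensus theory, and (ii) obtain from the same inequality explicit bounds on the rate and on the position of the limit.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:prot} recalls the protocols and their common form. Section~\ref{sec:conv} contains the proof and a corollary on the consensus values.

\section{Preliminaries}\label{sec:prelim}
This section collects what we need about ordered means and graphs. Apart from the mean value theorem, the convergence proof uses two textbook facts. First, an ODE with a $C^1$ vector field on an open set has a unique maximal solution, which exists for all $t\geq0$ if it stays in a compact subset of that set. Second, a continuous function on an interval whose right derivative is everywhere non-negative is non-decreasing. Throughout, a dot denotes the right derivative.

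\subsection{Ordered means}
For $\bm{x}\in\mathbb{R}^n$, $n\geq 2$, let $z_1\leq\dots\leq z_n$ be the components of $\bm{x}$ in sorted order, and call $\Delta:=z_n-z_1$ the spread. Given weights $p_k>0$ with sum one, the \emph{ordered mean} of $\bm{x}$ is $\mu:=\sum_kp_kz_k$. Keeping one term in each of the sums $\sum_kp_k(z_k-z_1)$ and $\sum_kp_k(z_n-z_k)$ gives
\begin{equation}\label{eq:between}
z_1+p_n\Delta\;\leq\;\mu\;\leq\;z_n-p_1\Delta .
\end{equation}
Ties between components do not obstruct differentiation from the right.

\begin{lemma}[Sorted trajectories]\label{lem:sort}
If $\bm{x}:[0,T)\to\mathbb{R}^n$ is differentiable, then $\bm{z}$ is continuous, and for each $t$ the components of $\bm{x}$ can be renumbered so that $\bm{z}(t)=\bm{x}(t)$ and $\dot{\bm{z}}(t)=\dot{\bm{x}}(t)$.
\end{lemma}
\begin{proof}
Moving every $x_i$ by at most $\eta$ moves every $z_k$ by at most $\eta$, so $\bm{z}$ is continuous. Number the components by increasing $x_i(t)$, breaking ties by increasing $\dot{x}_i(t)$. Then $\bm{x}(t)+h\dot{\bm{x}}(t)$ is sorted for small $h\geq0$. It differs by $o(h)$ from $\bm{x}(t+h)$, and hence by $o(h)$ from $\bm{z}(t+h)$.
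\end{proof}

\subsection{Graphs}
Let $\mathsf{G}=(N,B,w)$ be a weighted digraph without loops on the nodes $N=\{1,\dots,n\}$. A branch $(j,i)\in B$ leads from $j$ to $i$ and has weight $w_{ij}>0$. For all other pairs $w_{ij}=0$. The graph is \emph{balanced} if $\sum_jw_{ij}=\sum_jw_{ji}$ for every $i$. It is \emph{strongly connected} if every node can be reached from every other by a directed path. In that case every non-empty proper subset of $N$ is entered by a branch from its complement. The Laplacian $\mathbf{L}$ is given by $(\mathbf{L}\bm{y})_i=\sum_jw_{ij}(y_i-y_j)$.

\section{Geometric mean driven protocols}\label{sec:prot}
This section recalls the three protocols $\dot{\bm{x}}=\bm{f}(\bm{x})$ of \cite{MXH} and treats them together. On $\mathbb{R}^n_{>0}$, the polynomial,\footnote{We follow the definition in \cite[Sec.~III]{MXH}. The summary in Section~IV of that paper misprints $x_j$ as $x_i$ in the product over in-neighbors.} entropic and scaling-invariant protocols are, respectively,
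\begin{align}
\dot{x}_i&=\prod_jx_j^{w_{ij}}-\prod_jx_i^{w_{ji}},\label{eq:P}\\
\dot{x}_i&=x_i\sum_jw_{ij}(\ln x_j-\ln x_i),\label{eq:E}\\
\dot{x}_i&=\sum_jw_{ij}(\ln x_j-\ln x_i).\label{eq:S}
\end{align}
For \eqref{eq:P} we assume that $\mathsf{G}$ is balanced. Each vector field is smooth and has two properties:
\begin{itemize}
\item[(a)] $\bm{f}(c\bm{1})=\bm{0}$ for every $c>0$.
\item[(b)] For $j\neq i$, the derivative $\partial_jf_i$ is everywhere positive if $(j,i)\in B$, and is zero otherwise.
\end{itemize}
Property (a) is immediate, and is the only place where the convergence proof uses balance. Property (b) holds because $\partial_jf_i$ equals $w_{ij}/x_j$ multiplied by $\prod_kx_k^{w_{ik}}$, by $x_i$ and by $1$, respectively.

By (a), the mean value theorem for $f_i$ on the segment from $x_i\bm{1}$ to $\bm{x}$ gives
\begin{equation}\label{eq:pull}
\dot{x}_i=\sum_{j\neq i}a_{ij}(x_j-x_i),\qquad a_{ij}=\partial_jf_i(\bm{\xi}^i)\geq0,
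\end{equation}
for some point $\bm{\xi}^i$ of that segment. A representation of this type is also the starting point in \cite{MXH}. We use it at one instant at a time, so no regularity of $a_{ij}$ in $t$ is needed.

\section{Convergence to consensus}\label{sec:conv}
We first prove the convergence theorem and then turn to the value of the limit.

\subsection{Exponential convergence}

\begin{theorem}[Convergence to consensus]\label{thm:main}
Let $\mathsf{G}$ be strongly connected. Consider protocol \eqref{eq:E} or \eqref{eq:S}, or protocol \eqref{eq:P} with $\mathsf{G}$ balanced. Let $\bm{x}(0)\in\mathbb{R}^n_{>0}$, and put $m:=\min_ix_i(0)$ and $M:=\max_ix_i(0)$. Then the solution exists for all $t\geq0$ and stays in $[m,M]^n$, and there are $\bar{x}$ and $\lambda>0$ such that
\begin{equation}\label{eq:rate}
|x_i(t)-\bar{x}|\leq 2(M-m)\,e^{-\lambda t},\qquad i\in N,\ t\geq0 .
\end{equation}
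The rate $\lambda$ depends only on the protocol, $\mathsf{G}$, $m$ and $M$. If $m<M$, then $m<\bar{x}<M$.
\end{theorem}

The proviso $m<M$ is tacit in \cite{MXH}; the strict inequalities cannot hold without it.

\begin{proof}
At each instant, number the nodes as in Lemma~\ref{lem:sort}, so that \eqref{eq:pull} holds with $\bm{z}$ in place of $\bm{x}$. In particular $\dot{z}_1\geq0\geq\dot{z}_n$, and the intervals $[z_1(t),z_n(t)]$ are nested. The solution therefore stays in the compact cube $Q:=[m,M]^n$ and exists for all $t\geq 0$. The points $\bm{\xi}^i$ lie in $Q$ too. Thus $a_{ij}\geq\alpha$ on every branch and $\sum_{i\neq j}a_{ij}\leq\beta$, where
\begin{equation*}
\alpha:=\min_{(j,i)\in B}\min_Q\partial_jf_i>0,\qquad
\beta:=\sum_{(j,i)\in B}\max_Q\partial_jf_i\geq\alpha .
\end{equation*}

Let $\mu$ be the ordered mean whose weights satisfy $\alpha p_k=2\beta p_{k+1}$ for $k<n$, and put $\lambda:=\beta p_n$. Each weight is at most half the preceding one, so $p_1\geq\frac12$. In $\dot{\mu}=\sum_{i\neq j}p_ia_{ij}(z_j-z_i)$, split every difference into the gaps $g_k:=z_{k+1}-z_k\geq0$. This gives
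\begin{equation}\label{eq:key}
\dot{\mu}=\sum_{k=1}^{n-1}g_k\Bigl(\sum_{i\leq k<j}p_ia_{ij}-\sum_{j\leq k<i}p_ia_{ij}\Bigr)
\geq\sum_{k=1}^{n-1}g_k\,(\alpha p_k-\beta p_{k+1})\geq\lambda\Delta .
\end{equation}
Indeed, some branch enters $\{1,\dots,k\}$, and it contributes at least $\alpha p_k$ to the first inner sum. In the second inner sum $p_i\leq p_{k+1}$. Finally, $\alpha p_k-\beta p_{k+1}=\beta p_{k+1}\geq\lambda$ and $\sum_kg_k=\Delta$.

By \eqref{eq:between}, the function $V:=z_n-\mu$ satisfies $\Delta/2\leq V\leq\Delta$. Since $\dot{z}_n\leq0$, inequality \eqref{eq:key} gives $\dot{V}\leq-\lambda V$. Hence $e^{\lambda t}V$ is non-increasing, and $\Delta(t)\leq2(M-m)e^{-\lambda t}$. The nested intervals thus shrink to a point $\bar{x}$, which proves \eqref{eq:rate}.

By \eqref{eq:key}, $\mu$ is non-decreasing with limit $\bar{x}$, so \eqref{eq:between} gives $\bar{x}\geq\mu(0)\geq m+p_n(M-m)$. The curve $-\bm{x}$ satisfies \eqref{eq:pull} with the same coefficients, so the same argument gives $\bar{x}\leq M-p_n(M-m)$.
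\end{proof}

Proofs based on the spread need time windows even on a fixed graph, because $\dot{\Delta}$ can vanish far from consensus. One must wait until motion in the interior reaches the extreme nodes. The ordered mean registers that motion immediately.

\begin{example}[A path on four nodes]
Run \eqref{eq:S} on the undirected path $1,2,3,4$ with unit weights. At $\bm{x}=(1,1,2,2)$ the velocity is $(0,\ln2,-\ln2,0)$. Thus $\dot{\Delta}=0$, whereas $\dot{V}=-(p_2-p_3)\ln2<0$.
\end{example}

\begin{remark}[Scope and constants]
The proof applies unchanged to every $C^1$ vector field on $\mathbb{R}^n_{>0}$ that satisfies (a) and (b) for a strongly connected digraph. It gives $\lambda\geq\frac{\beta}{2}\bigl(\frac{\alpha}{2\beta}\bigr)^{n-1}$. For \eqref{eq:S}, for instance, $\alpha$ is the smallest branch weight divided by $M$, and $\beta$ is the total weight divided by $m$. This rate is exponentially small in $n$, and we do not claim that it is sharp.
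\end{remark}

\subsection{Consensus values}
For completeness we add what follows about $\bar{x}$. Part (i) below is Theorem~2 and Corollary~1 of \cite{MXH}, with the conservation argument given there. Part (ii) confirms two bounds observed numerically in the appendix of \cite{MXH}. It does not address the sharper lower bound conjectured there.

\begin{corollary}[Consensus values]
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] Let $\bm{q}^\top\mathbf{L}=\bm{0}$ and $\sum_iq_i=1$. Then $\bar{x}=\prod_ix_i(0)^{q_i}$ for \eqref{eq:E}, and $\bar{x}=\sum_iq_ix_i(0)$ for \eqref{eq:S}.
\item[(ii)] Let $\sum_jw_{ij}=\sum_jw_{ji}=1$ for all $i$. Then $\prod_ix_i(0)^{1/n}\leq\bar{x}\leq\frac1n\sum_ix_i(0)$ for \eqref{eq:P}.
\end{itemize}
\end{corollary}
\begin{proof}
The vector $-\mathbf{L}\ln\bm{x}$ is the derivative of $\ln\bm{x}$ under \eqref{eq:E} and of $\bm{x}$ under \eqref{eq:S}. So $\bm{q}^\top\ln\bm{x}$, respectively $\bm{q}^\top\bm{x}$, is constant, and (i) follows as $t\to\infty$.

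In case (ii), $\dot{x}_i=r_i-x_i$ with $r_i:=\prod_jx_j^{w_{ij}}$. The weighted inequality of arithmetic and geometric means and the inequality $s-1\geq\ln s$ give
\begin{equation*}
\frac{\mathrm{d}}{\mathrm{d}t}\sum_ix_i\leq\sum_{i,j}w_{ij}x_j-\sum_ix_i=0,\qquad
\frac{\mathrm{d}}{\mathrm{d}t}\sum_i\ln x_i\geq\sum_i\ln\frac{r_i}{x_i}=0 .
\end{equation*}
Again let $t\to\infty$.
\end{proof}

\section{Conclusion}
For positive initial states on a strongly connected digraph, balanced in the polynomial case, the convergence theorem for the three protocols reduces to the inequality $\dot{\mu}\geq\lambda\Delta$. The non-linearities enter only through properties (a) and (b), and the graph only through one branch across each gap between sorted states. The argument needs such branches at every instant, so it does not replace Moreau's theorem for networks that are connected only on average over time.

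\end{document}
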